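# The Exact Cost of Fully Adaptive Advanced Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy filter lets an analyst choose privacy parameters after seeing earlier answers. Whitehouse, Ramdas, Rogers and Wu showed that the filter enforcing $\sum_n\epsilon_n^2\le V$ satisfies the advanced composition bound. We determine how private this filter really is. At every $\epsilon$, its $\delta$ is at most $C_*$ times that of the Gaussian mechanism with parameter $\sqrt V$, where $C_*$ is a universal constant with $1.312<C_*\le1.33$. Neither the number nor the size of the queries is restricted. The constant is optimal for every $V$: when $\epsilon\ge\sqrt V$, the bound is tight up to a factor $1-V^2/(4\epsilon^2)$. With parameters fixed in advance, the corresponding ratio tends to 1 as $\epsilon\to\infty$, so $C_*$ is the exact asymptotic cost of full adaptivity. Guarantees that pass through concentrated or Gaussian differential privacy exceed ours by an unbounded factor. The proof transfers a scale-free extremal problem for martingales to the privacy setting without loss in the constant.

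## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a computation can reveal about any one record. A randomized algorithm $A:\mathcal X\to\mathcal Y$ is $(\epsilon,\delta)$-DP when
$$\mathbb P(A(x)\in E)\le e^\epsilon\,\mathbb P(A(x')\in E)+\delta$$
for all events $E$ and all neighboring datasets $x,x'$.

A dataset is usually queried many times, and the analyst may want the parameters $(\epsilon_n,\delta_n)$ of the $n$th query to depend on earlier answers. Rogers et al. (2016) introduced *privacy filters* for this fully adaptive setting. These are stopping rules under which the whole interaction is private. Whitehouse et al. (2023) analyzed the rule that maintains $\sum_n\epsilon_n^2\le V$ and $\sum_n\delta_n\le\delta''$, which we call the *quadratic filter*. They proved that it gives $(\epsilon,\delta'+\delta'')$-DP with
$$\epsilon=\sqrt{2V\log(1/\delta')}+V/2.\tag{1}$$

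This matches advanced composition, but advanced composition is itself not tight. A finer benchmark is the privacy profile of the Gaussian mechanism,
$$G(\epsilon,V):=\bar\Phi\Big(\frac{\epsilon}{\sqrt V}-\frac{\sqrt V}2\Big)-e^\epsilon\,\bar\Phi\Big(\frac{\epsilon}{\sqrt V}+\frac{\sqrt V}2\Big),$$
where $\bar\Phi$ is the standard normal tail. By the central limit theorem, no valid $\delta'$ is smaller than $G(\epsilon,V)$. All previous upper bounds that we know of exceed it by an unbounded factor.

We close this gap. The worst case over all analysts is essentially a fixed multiple of $G$, and we characterize the multiple.

### 1.1 Related Work

**Privacy Composition:** Advanced composition is due to Dwork et al. (2010). For fixed parameters, Kairouz et al. (2015) and Murtagh and Vadhan (2016) found the optimal bound by reducing to randomized response. Zero-concentrated DP (zCDP; Bun and Steinke, 2016) and Gaussian DP (GDP; Dong et al., 2022) each summarize a composition by one number. Canonne et al. (2020) sharpened the conversion from zCDP to $(\epsilon,\delta)$-DP, and Riess et al. (2026) established the optimal conversion from Rényi guarantees.

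**Privacy Filters:** The bound (1) comes from an extension of the Rényi filter of Feldman and Zrnic (2021). Better conversions improve (1), but Proposition 1 shows that an unbounded loss remains. Smith and Thakurta (2022) and Koskela et al. (2023) gave GDP filters, which charge about $\frac\pi2\epsilon_n^2$ for a small $\epsilon_n$-DP query. Regehr et al. (2026) and Tran et al. (2026) showed that exact accounting does not in general give a valid filter.

The closest recent work is that of Regehr et al. They describe the worst case of any filter by a Bellman equation. Our reduction in Theorem 2 is an instance of that idea, combined with the adaptive use of randomized response in Appendix D of Whitehouse et al. What we add is a sharp estimate of the solution for the quadratic filter.

Regehr et al. also construct a GDP residue filter, which is asymptotically lossless for pure DP queries that are small relative to the budget. It is a different stopping rule, and neither rule contains the other. Theirs admits slightly more tiny queries, but it again pays a factor near $\pi/2$ for a query that uses up a small remaining budget.

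**Gaussian Comparison Inequalities:** Replacing exponential bounds by multiples of Gaussian tails is a theme going back to Eaton; see Pinelis (2012) for the history. Our Lemma 2 uses the induction method of Bobkov et al. (2001). It is modeled on a result of Nazarov et al. (2022): the largest tail probability of a dyadic martingale with square function at most 1 is a constant multiple of $\bar\Phi$ beyond $\sqrt3$. These results do not directly give a sharp privacy bound, because privacy involves a different payoff and a drift that depends on the step sizes.

| Analysis of the quadratic filter | Certified budget $V$ |
|---|---|
| Whitehouse et al., Equation (1) | 0.0349 |
| GDP filter, charging $\frac\pi2\epsilon_n^2$ | 0.0357 |
| zCDP filter with the conversion of Canonne et al. | 0.0487 |
| **This paper** | **0.0545** |

*Table 1: Rounded budgets for the target $(\epsilon,\delta)=(1,10^{-6})$ with $\delta''=0$. By our lower bound, $V=0.0547$ violates the target.*

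### 1.2 Summary of Contributions

**Privacy Filters:** Section 3 proves the following.

**Informal Theorem (Sharp Privacy Filter).** *If adaptively chosen $(\epsilon_n,\delta_n)$-DP algorithms are run while $\sum\epsilon_n^2\le V$ and $\sum\delta_n\le\delta''$, then the interaction is $(\epsilon,\ \delta''+C_*G(\epsilon,V))$-DP for every $\epsilon\ge0$. Here $1.312<C_*\le1.33$, and there is no $V$ for which $C_*$ can be lowered.*

This improves (1) for all parameter values. Take $\epsilon$ as in (1), put $z=\sqrt{2\log(1/\delta')}$, and let $Z$ be standard normal with density $\varphi$. Then
$$G(\epsilon,V)=\mathbb E\big(1-e^{-\sqrt V(Z-z)}\big)_+\le\min\big\{\bar\Phi(z),\ \sqrt V\varphi(z)/z^2\big\}.\tag{2}$$
Since $\sqrt V\le\epsilon/z$, it follows that
$$C_*G(\epsilon,V)\le\delta'\cdot\min\Big\{\frac23,\ \frac{0.19\,\epsilon}{\log^{3/2}(1/\delta')}\Big\}.$$

**The Cost of Adaptivity:** Section 4 shows that the factor $C_*$ disappears asymptotically when the parameters are fixed in advance. It also shows that neither zCDP nor GDP can express our guarantee up to a constant factor.

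The main idea is to compare privacy loss with a martingale driven by fair signs. The martingale problem is scale invariant, and its value is exactly proportional to its Gaussian counterpart beyond one standard deviation. Passing to privacy loss introduces an extra factor at each step. We construct a supermartingale that absorbs all of these factors.

## 2 Background on Differential Privacy

Outputs lie in a standard Borel space. For laws $P,Q$ with densities $p,q$, the *privacy loss* is $\mathcal L=\log(p/q)\in(-\infty,\infty]$, evaluated at a sample from $P$. It satisfies
$$\sup_E\,\{P(E)-e^gQ(E)\}=\mathbb E_P(1-e^{g-\mathcal L})_+.\tag{3}$$

An algorithm is *$a$-GDP* if its output laws on any two neighbors are obtained from $N(a^2/2,a^2)$ and $N(-a^2/2,a^2)$ by a common randomized post-processing. For this Gaussian pair, (3) equals $G(g,a^2)$.

**Definition 1 (Conditional Cost).** Let $A_n:\mathcal X\times\mathcal Y^{n-1}\to\mathcal Y$, and let $\epsilon_n\ge0$ and $\delta_n\in[0,1]$ be measurable functions of $y_{1:n-1}$. We say $A_n$ has *conditional cost* $(\epsilon_n,\delta_n)$ if, for each history, $A_n(\cdot\,;y_{1:n-1})$ is either $(\epsilon_n,\delta_n)$-DP or $\epsilon_n$-GDP.

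On input $b\in\{\pm1\}$, *$(a,d)$-randomized response* reveals $b$ through a special symbol with probability $d$. Otherwise it outputs $\xi\in\{\pm1\}$ with probability $e^{ab\xi/2}/(2\cosh(a/2))$.

**Lemma 1 (Kairouz et al., 2015).** *The output laws of an $(a,d)$-DP algorithm on two neighbors are obtained from the two output laws of $(a,d)$-randomized response by a common randomized post-processing.*

**Strategies and Martingales:** Let $\xi_1,\xi_2,\dots$ be independent fair signs. A *strategy with budget $v$* is a finite sequence of functions $a_m=a_m(\xi_{1:m-1})\ge0$ with $\sum a_m^2\le v$ on every path. Write $M=\sum a_m\xi_m$ and define
$$W(g,v):=\sup\mathbb E(M-g)_+,\qquad H(g,v):=\mathbb E(\sqrt vZ-g)_+,$$
where the supremum is over strategies with budget $v$. Let $\psi(x):=H(x,1)=\varphi(x)-x\bar\Phi(x)$. Our constant is
$$C_*:=W(1,1)/\psi(1).$$

Both $f=W$ and $f=H$ are continuous in $g$ and satisfy
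$$f(cg,c^2v)=cf(g,v)\ \ (c>0),\qquad f(-g,v)=f(g,v)+g,\qquad f(g,0)=(-g)_+.\tag{4}$$
For $0\le a\le\sqrt v$, put
$$T_af(g,v):=\tfrac12f(g-a,v-a^2)+\tfrac12f(g+a,v-a^2).$$
Following a step of size $a$ by near-optimal strategies shows that $T_aW\le W$.

Let $\varphi_s$ be the $N(0,s)$ density. Since $H_{gg}=2H_v=\varphi_v$, for $0\le t<\sqrt v$ we have
$$\frac d{dt}T_tH(g,v)=\frac12\Big[\int_0^tk(y)\,dy-t\,k(t)\Big],\qquad k(y):=\varphi_{v-t^2}(g-y)+\varphi_{v-t^2}(g+y).\tag{5}$$

A strategy also defines an interaction, in which round $m$ runs $(a_m,0)$-randomized response. Its output laws $P$ and $Q$ have densities $e^{\pm M/2}/\prod_m\cosh(a_m/2)$ with respect to fair signs. With $S(y):=2\sinh(y_+/2)$, the worst privacy profile of such interactions is
$$D(g,v):=\sup\sum_\xi\big(P(\xi)-e^gQ(\xi)\big)_+=\sup\ e^{g/2}\,\mathbb E\Big[\frac{S(M-g)}{\prod_m\cosh(a_m/2)}\Big].\tag{6}$$
An extra round cannot decrease the sum, so we may assume $\sum a_m^2=v$ on every path.

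In the same way, $N(\pm v/2,v)$ has density $e^{\pm y/2-v/8}$ with respect to $N(0,v)$. Hence
$$G(g,v)=e^{g/2-v/8}K(g,v),\qquad K(g,v):=\mathbb E\,S(\sqrt vZ-g).\tag{7}$$

## 3 Privacy Filters

We first state the comparison between $D$ and $G$, and then the filter that it yields.

**Theorem 1 (Sharp Gaussian Comparison).** *We have $1.312<C_*\le1.33$. For all $V>0$ and $\epsilon\ge0$,*
$$D(\epsilon,V)\le C_*\,G(\epsilon,V).$$
*If $\epsilon\ge\sqrt V$, then also*
$$D(\epsilon,V)\ge\Big(1-\frac{V^2}{4\epsilon^2}\Big)C_*\,G(\epsilon,V).$$

**Theorem 2 (Sharp $(\epsilon,\delta)$-DP Filter).** *Fix $V>0$ and $\delta''\in[0,1)$. Suppose each $A_n$ has conditional cost $(\epsilon_n,\delta_n)$, and let*
$$N:=\inf\Big\{n\ge0:\ \sum_{m\le n+1}\epsilon_m^2>V\ \text{ or }\ \prod_{m\le n+1}(1-\delta_m)<1-\delta''\Big\}.$$
*For every $\epsilon\ge0$, the algorithm $A_{1:N}$ is $(\epsilon,\delta)$-DP with*
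$$\delta=\delta''+(1-\delta'')D(\epsilon,V)\ \le\ \delta''+(1-\delta'')\,C_*G(\epsilon,V).$$
*No smaller $\delta$ is valid for all such sequences.*

Because $\prod(1-\delta_m)\ge1-\sum\delta_m$, this rule admits every interaction that the quadratic filter admits.

The proof uses three facts about $W$. Lemmas 2 and 3 are proved in Appendix A, and Lemma 4 in Appendix B.

**Lemma 2.** *We have $W\le C_*H$, with equality when $g\ge\sqrt v$. Moreover, $C_*>1.312$.*

**Lemma 3.** *If $0\le t\le a\le\sqrt v$, then $T_aW(g,v)\le C_*\,T_tH(g,v)$ for all real $g$.*

**Lemma 4.** *We have $C_*\le1.33$.*

**Proof of Theorem 1.** Let $\omega(a):=e^{a^2/8}/\cosh(a/2)$. Then $\omega(0)=1$ and $\omega'/\omega=a/4-\frac12\tanh(a/2)\ge0$. By (6),
$$D(\epsilon,V)=e^{\epsilon/2-V/8}\,\sup\mathbb E\Big[S(M-\epsilon)\prod_m\omega(a_m)\Big],\tag{8}$$
where the supremum is over strategies that use the whole budget.

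*Upper bound.* Define
$$F:=W+C_*(K-H).$$
We claim that
$$\omega(a)\,T_aF(g,v)\le F(g,v)\qquad(0\le a\le\sqrt v).\tag{9}$$

Fix $g$ and $t<\sqrt v$, and let $u(y):=K(g-y,v-t^2)+K(g+y,v-t^2)$. As a distribution, $S''-S/4$ is a unit mass at 0. Therefore $K_{gg}=K/4+\varphi_v$ and $K_v=K/8+\varphi_v/2$. With $k$ as in (5), differentiation gives
$$\frac d{dt}\big[\omega(t)T_tK\big]=\frac{\omega(t)}2\Big[u'(t)-\tfrac12u(t)\tanh(t/2)-t\,k(t)\Big].$$
The function $u'(y)\cosh(y/2)-\frac12u(y)\sinh(y/2)$ vanishes at 0 and has derivative $k(y)\cosh(y/2)$. Using this and then (5),
$$\frac d{dt}\big[\omega(t)T_tK\big]=\frac{\omega(t)}2\Big[\int_0^tk(y)\frac{\cosh(y/2)}{\cosh(t/2)}\,dy-t\,k(t)\Big]\le\omega(t)\frac d{dt}T_tH.$$
Equivalently,
$$\frac d{dt}\big[\omega(t)T_t(K-H)\big]\le-\omega'(t)\,T_tH.$$
Integrate over $[0,a]$, using continuity if $a=\sqrt v$. Lemma 3 then gives
$$C_*\,\omega(a)T_a(K-H)\le C_*(K-H)-\int_0^a\omega'(t)\,C_*T_tH\,dt\le C_*(K-H)-(\omega(a)-1)T_aW.$$
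Adding $\omega(a)T_aW$ to both sides and using $T_aW\le W$ proves (9).

By (9), for any strategy the process
$$F\Big(\epsilon-\sum_{m\le n}a_m\xi_m,\ V-\sum_{m\le n}a_m^2\Big)\prod_{m\le n}\omega(a_m)$$
is a supermartingale. Since $S(y)\ge y_+$ and $C_*\ge1$, we have $F(g,0)\ge S(-g)$. The supremum in (8) is thus at most $F(\epsilon,V)$. Lemma 2 gives $F\le C_*K$, and (7) yields $D\le C_*G$.

*Lower bound.* Insert $S(y)\ge y_+$ and $\cosh(a/2)\le e^{a^2/8}$ into (6). For $\epsilon\ge\sqrt V$, Lemma 2 gives
$$D(\epsilon,V)\ge e^{\epsilon/2-V/8}W(\epsilon,V)=C_*G(\epsilon,V)\,\frac{H(\epsilon,V)}{K(\epsilon,V)}.$$
Let $\lambda=\epsilon/V$. We may assume $\lambda>1/2$, since otherwise the claim is trivial. The density $\varphi_V(\epsilon+y)$ is proportional to $e^{-\lambda y}e^{-y^2/(2V)}$. On $y>0$, the ratio $S(y)/y$ increases and $e^{-y^2/(2V)}$ decreases. Chebyshev's association inequality for the measure $ye^{-\lambda y}dy$ therefore gives
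$$\frac{K(\epsilon,V)}{H(\epsilon,V)}\le\frac{\int_0^\infty S(y)e^{-\lambda y}dy}{\int_0^\infty ye^{-\lambda y}dy}=\frac{\lambda^2}{\lambda^2-1/4}.$$
This proves the lower bound. The bounds on $C_*$ are in Lemmas 2 and 4. ∎

**Proof of Theorem 2.** Let
$$\bar D(g,v):=1-D(g,v)=\inf\sum_\xi\min\{P(\xi),e^gQ(\xi)\},\qquad\bar D(-\infty,v):=0.$$
This function is concave and nondecreasing in $e^g$, and $0\le\bar D\le\min\{1,e^g\}$. It is continuous in $g$ and monotone in $v$, hence measurable.

Let $\mathcal L$ be the privacy loss of an algorithm that is $(a,d)$-DP or $a$-GDP, with $a^2\le v$. We claim that
$$\mathbb E\,\bar D(g-\mathcal L,v-a^2)\ge(1-d)\,\bar D(g,v).\tag{10}$$
For $(a,0)$-randomized response, this follows by concatenating strategies. For $(a,d)$-randomized response, the left side is multiplied by $1-d$. For the Gaussian pair, apply the first case $j$ times with step $a/\sqrt j$ and let $j\to\infty$. The total loss converges in law to $N(a^2/2,a^2)$, and $\bar D$ is bounded and continuous in $g$.

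If post-processing turns a loss $\mathcal L_0$ into $\mathcal L$, then $\mathbb E[e^{-\mathcal L_0}\mid\text{output}]\le e^{-\mathcal L}$. By Jensen's inequality and monotonicity, post-processing cannot decrease the left side of (10). With Lemma 1, this proves the claim.

Now fix neighbors $x,x'$. Replace all rounds after $N$ by constant algorithms of cost $(0,0)$. Let $\mathcal L_{1:n}$ be the privacy loss of the first $n$ outputs, which is the sum of their conditional losses. By (10),
$$X_n:=\frac{\bar D\big(\epsilon-\mathcal L_{1:n},\,V-\sum_{m\le n}\epsilon_m^2\big)}{\prod_{m\le n}(1-\delta_m)}$$
is a bounded submartingale under input $x$. Consequently
$$(1-\delta'')\bar D(\epsilon,V)\le(1-\delta'')\,\mathbb EX_n\le\mathbb E\min\{1,e^{\epsilon-\mathcal L_{1:n}}\}.$$
By (3), this is the desired inequality for events depending on finitely many outputs. Every event can be approximated by such events under the sum of the two output laws, so the inequality holds for all events.

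For optimality, run $(0,\delta'')$-randomized response and then a near-optimal strategy in (6). The resulting profile at $\epsilon$ is arbitrarily close to $\delta''+(1-\delta'')D(\epsilon,V)$. ∎

## 4 The Cost of Adaptivity

### 4.1 Comparison with Fixed Parameters

Let $D^{\rm fix}$ be the supremum in (6) over deterministic step sizes. By the optimal composition theorem, this is the worst profile of pure DP algorithms whose parameters are fixed in advance with $\sum\epsilon_n^2\le V$.

**Theorem 3.** *For every $V>0$, as $\epsilon\to\infty$,*
$$\frac{D^{\rm fix}(\epsilon,V)}{G(\epsilon,V)}\to1\qquad\text{and}\qquad\frac{D(\epsilon,V)}{D^{\rm fix}(\epsilon,V)}\to C_*.$$

**Lemma 5 (Pinelis, 2012, Theorem 1.1).** *If the $a_m$ are deterministic with $\sum a_m^2=1$, then $\mathbb P(M\ge y)\le(1+15/y)\bar\Phi(y)$ for all $y>0$.*

**Proof of Theorem 3.** Equal steps and the central limit theorem give $D^{\rm fix}\ge G$. For the other direction, fix $\eta\in(0,\sqrt V)$ and consider the expectation in (8) for deterministic steps.

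Suppose all $a_m\le\eta$. Since $\log\omega(a)\le a^4/192$, we have $\prod\omega(a_m)\le e^{\eta^2V/192}$. Integrating Lemma 5 against $S'$ gives $\mathbb ES(M-\epsilon)\le(1+15\sqrt V/\epsilon)K(\epsilon,V)$.

Suppose instead that some $a_m>\eta$. Hoeffding's inequality for the other steps gives
$$\mathbb P(M\ge y)\le\exp\Big(-\frac{(y-\sqrt V)^2}{2(V-\eta^2)}\Big)=o\big(\bar\Phi(y/\sqrt V)\big)\qquad(y\to\infty).$$
Since $\prod\omega(a_m)\le e^{V/8}$, the expectation in (8) is $o(K(\epsilon,V))$, uniformly over these strategies.

Thus $\limsup D^{\rm fix}/G\le e^{\eta^2V/192}$. Let $\eta\to0$ and apply Theorem 1. ∎

### 4.2 Comparison with Other Privacy Notions

Suppose a $\mu$-GDP guarantee covers every interaction admitted with budget $V$ and $\delta''=0$. Theorem 1 forces $\mu^2>V$. Then $G(\epsilon,\mu^2)/G(\epsilon,V)\to\infty$, so this guarantee exceeds ours by an unbounded factor.

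The same holds for zCDP, whichever conversion is used. Recall that $\rho$-zCDP means $\mathbb Ee^{\lambda\mathcal L}\le e^{\lambda(\lambda+1)\rho}$ for all $\lambda>0$ and all ordered pairs of neighbors. The Gaussian limit shows that the quadratic filter needs $\rho\ge V/2$.

**Proposition 1.** *Fix $V=2\rho>0$. There is $c>0$ such that, for every sufficiently large $\epsilon$, some $\rho$-zCDP algorithm is not $(\epsilon,\ c\,\epsilon\,G(\epsilon,V))$-DP.*

**Proof.** Put $\ell=\epsilon+1/\epsilon$ and $\theta=\frac12e^{-(\ell-\rho)^2/(4\rho)}$. Let the two output laws be $P=\mathrm{Ber}(\theta)$ and $Q=\mathrm{Ber}(\theta e^{-\ell})$. Then $\mathbb E_Pe^{\lambda\mathcal L}\le1+\theta(e^{\lambda\ell}-1)$.

For $\lambda\ge\lambda_0:=(\log2)/\rho$, this is at most $1+\frac12e^{\lambda(\lambda+1)\rho}\le e^{\lambda(\lambda+1)\rho}$. For $\lambda\le\lambda_0$ and large $\epsilon$, it is at most $1+\lambda\theta\ell e^{\lambda_0\ell}\le1+\lambda\rho$. In the reverse direction, $Q/P\le1/(1-\theta)\le e^\rho$ for large $\epsilon$. The algorithm is therefore $\rho$-zCDP.

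Its profile at $\epsilon$ is $\theta(1-e^{-1/\epsilon})$, which has order $\epsilon^{-1}e^{-(\epsilon-\rho)^2/(4\rho)}$. By (2), $G(\epsilon,V)=O(\epsilon^{-2}e^{-(\epsilon-\rho)^2/(4\rho)})$. ∎

In particular, Theorem 2 cannot be extended to arbitrary zCDP queries.

## 5 Future Directions

We have characterized $C_*$ by one extremal problem and located it within 1.4%, but we do not have a closed form. It would also be useful to find the corresponding constant for exponential mechanisms, whose privacy loss has a smaller range than that of general pure DP algorithms. Finally, our optimality statements concern the quadratic stopping rule. We have not addressed sharp constants for rules that charge large queries less, or for privacy odometers.

## References

- S. Bobkov, F. Götze, C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 2001.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
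- C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.
- J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. *TCC*, 2016.
- F. Nazarov, V. Vasyunin, A. Volberg. On a Bellman function associated with the Chang–Wilson–Wolff theorem: a case study. *St. Petersburg Math. J.*, 2022.
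- I. Pinelis. An asymptotically Gaussian bound on the Rademacher tails. *Electron. J. Probab.*, 2012.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, M. Lécuyer. Privacy filters are captured by residues: a characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
- A. Riess, J. F. Gomez, F. Calmon, J. Schnabel, G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.
- R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
- L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.
- J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023. arXiv:2203.05481.

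## A Martingale Inequalities

**Proof of Lemma 2.** Write $B(x)=W(x,1)$.

*Step 1: $B/\psi$ is nondecreasing.* Fix $x_1$ and let $c=B(x_1)/\psi(x_1)$. Suppose $B-c\psi$ is negative somewhere on $[x_1,\infty)$. Since $B\ge0$ and $\psi\to0$, it attains a minimum $-\eta<0$ there, at some $x>x_1$. For small $a$, scaling gives
$$c\psi(x)-\eta=W(x,1)\ge T_aW(x,1)\ge c\,T_aH(x,1)-\eta\sqrt{1-a^2}.$$
The function $k$ in (5) is smooth and even, so $T_aH(x,1)=\psi(x)+O(a^4)$. Hence $\eta(1-\sqrt{1-a^2})=O(a^4)$, a contradiction.

A single step of size 1 gives $B(0.3)\ge0.35$. Since $\psi(0.3)<0.266762$, we obtain $C_*>1.312$.

*Step 2: if $g\ge\sqrt v$, then $t\mapsto T_tH(g,v)$ is nonincreasing.* Put $s=v-t^2$. The function $k(y)$ is proportional to $e^{-y^2/(2s)}\cosh(gy/s)$, so $k'(y)\ge0$ when $g\tanh(gy/s)\ge y$. As $\tanh z\ge z/\sqrt{1+z^2}$ for $z\ge0$, it suffices that $g^2(g^2-y^2)\ge s^2$. This holds on $[0,t]$, where both factors are at least $s$. Thus (5) is nonpositive.

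*Step 3: induction.* Let $W_n$ be the supremum over strategies with at most $n$ steps. Clearly $W_0\le C_*H$. Assume $W_n\le C_*H$. If $g\le\sqrt v$, Step 1 gives $W_{n+1}\le W\le C_*H$. If $g\ge\sqrt v$, Step 2 gives
$$W_{n+1}\le\sup_aT_aW_n\le C_*\sup_aT_aH\le C_*H.$$
So $W\le C_*H$ everywhere. Step 1 gives the reverse inequality for $g\ge\sqrt v$. ∎

**Proof of Lemma 3.** By scaling, take $v=1$. By (4), replacing $g\ge0$ by $-g$ adds $g$ to the left side and $C_*g$ to the right side. Using continuity as well, we may assume $g>0$.

Let $\Psi(\tau)=T_\tau H(g,1)$. Lemma 2 gives both $T_aW\le W\le C_*\Psi(0)$ and $T_aW\le C_*\Psi(a)$. It remains to treat a minimizer $t\in(0,a)$ of $\Psi$ on $[0,a]$ with $\Psi(t)<\min\{\Psi(0),\Psi(a)\}$. By Step 2 above, this requires $g<1$.

*The shape of $\Psi$.* Put
$$u=\frac{g\tau}{1-\tau^2},\qquad q(\tau)=\frac{\tanh u}{\tau}.$$
Differentiating (5) gives
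$$\Psi''(\tau)=\frac{\tau^2\cosh u}{\sqrt{2\pi}\,(1-\tau^2)^{5/2}}\exp\Big(-\frac{g^2+\tau^2}{2(1-\tau^2)}\Big)\big[1+g^2-2g\,q(\tau)\big].\tag{11}$$
With $z=2u$, we also have
$$\frac{\tau q'(\tau)}{q(\tau)}=\frac{z\sqrt{1+z^2/g^2}}{\sinh z}-1.$$
Thus $q'>0$ exactly when $(\sinh^2z-z^2)/z^4<1/g^2$. The left side is a power series with nonnegative coefficients, and it is less than $0.84$ at $z=2.6$. So $q$ first increases and then decreases, and $u>1.3$ at its mode.

We have $\Psi''(t)\ge0$. Since $\Psi'(0)=0$ and $\Psi(t)<\Psi(0)$, the function $\Psi''$ is negative somewhere before $t$. By (11), $t$ lies beyond the mode of $q$. Hence $\Psi$ is convex on $[t,1]$, and at $\tau=t$,
$$u>1.3,\qquad\tanh u\le t\,\frac{1+g^2}{2g}.$$

*The location of $t$.* Suppose $t\le g$. Then $(1+g^2)/g\le(1+t^2)/t$ and $u\ge t^2/(1-t^2)$, so
$$\tanh u\le\frac{1+t^2}2\le1-\frac1{2(1+u)}.$$
This says $e^{2u}\le4u+3$, which is false for $u\ge1$. Therefore $t>g$. It follows that $t^2/(1-t^2)>u>1.3$, and so $t>3/4$.

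*Conclusion.* Since $a>g$, Lemma 2 and (4) give
$$W(g-a,1-a^2)\le C_*H(g-a,1-a^2)-(C_*-1)(a-g).$$
Hence $T_aW(g,1)\le\Lambda(a)$, where
$$\Lambda(\tau):=C_*\Psi(\tau)-\tfrac12(C_*-1)(\tau-g).$$
The function $\Lambda$ is convex on $[t,1]$, with $\Lambda(t)\le C_*\Psi(t)$ and $\Lambda(1)=(1-g)/2$. So it suffices to show that $2C_*\Psi(t)\ge1-g$.

Let $\sigma=\sqrt{1-t^2}$. Then $\sigma\ge\sqrt7\,(1-t)$ because $t>3/4$. Writing $\Phi=1-\bar\Phi$, we get
$$2\Psi(t)\ge\mathbb E\big[(\sigma Z+t-g)\mathbf 1\{Z>-\tfrac34\}\big]=\sigma\varphi(\tfrac34)+(t-g)\Phi(\tfrac34)\ge(1-g)\Phi(\tfrac34),$$
since $\sqrt7\varphi(\frac34)>0.79>\Phi(\frac34)$. Finally, $C_*\Phi(\frac34)>1.312\cdot0.77>1$. ∎

## B Proof of the Upper Bound in Lemma 4

We construct an explicit majorant of $W$. Let $c=1.33$, $\beta=c\varphi(1)\approx0.321821$ and $R=\bar\Phi(1)/\varphi(1)\approx0.655680$. Define a positive continuous function $r$ on $[0,\infty)$ by
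$$r(x)=c\varphi(x)\quad(x\ge1),\qquad r(1-d)=\beta\big(1+d-\tfrac32d^3\big)\quad(0\le d\le1).$$
Set
$$p(x)=\int_x^\infty r(y)\,dy,\qquad w(x)=\int_x^\infty y\,r(y)\,dy,\qquad b(x)=w(x)-xp(x).$$
Then $b\ge0$, $b'=-p$ and $b''=r$. For $x\ge1$ we have $w=r$ and $b=c\psi$. For $x=1-d\in[0,1]$,
$$p=\beta\big(R+d+\tfrac12d^2-\tfrac38d^4\big),\qquad w=\beta\big(1+d-\lambda(d)\,d^3\big),\tag{12}$$
where $0<\lambda(d):=\frac13+\frac38d-\frac3{10}d^2\le0.46$.

Define the continuous function
$$U(g,v)=\tfrac12|g|+\sqrt v\,b(|g|/\sqrt v),\qquad U(g,0)=\tfrac12|g|.$$
We will show that $T_aU\le U$. Since $U-g/2\ge(-g)_+$, induction on the number of steps then gives $W\le U-g/2$. In particular $W(1,1)\le c\psi(1)$, which is the lemma. By symmetry and continuity, we may assume $g>0$.

### B.1 Steps with $a\le g$

For $t<a$, put $x_1=(g-t)/\sqrt{v-t^2}$ and $x_2=(g+t)/\sqrt{v-t^2}$. Then
$$2\frac d{dt}T_tU(g,v)=\int_{x_1}^{x_2}r(y)\,dy-\frac{x_2-x_1}2\big(w(x_1)+w(x_2)\big).\tag{13}$$
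We show that the right side is nonpositive whenever $0\le x_1\le x_2$. It is unchanged if the linear function $\beta(2-x)$ is subtracted from both $r$ and $w$, which we do in the second and third cases.

*Case $x_1\ge1$.* Here $r=w$ is convex, so the trapezoid rule overestimates its integral.

*Case $x_2\le1$.* Write $x_i=1-d_i$. It suffices that $\frac38(d_1^4-d_2^4)\ge0.23\,(d_1-d_2)(d_1^3+d_2^3)$. This follows from $d_1^4-d_2^4\ge(d_1-d_2)(d_1^3+d_2^3)$.

*Case $x_1=1-d<1<1+y=x_2$.* Let $\chi(y)=e^{-y-y^2/2}-1+y$. We need
$$-\tfrac38d^4+\int_0^y\chi\le\frac{d+y}2\big(\chi(y)-\lambda(d)d^3\big).$$
The function $\chi$ is convex on $[0,\infty)$ with $\chi(0)=\chi'(0)=0$, so $\int_0^y\chi\le y\chi(y)/2$. It is therefore enough to prove
$$\chi(y)+0.29\,d^3\ge0.46\,d^2y.\tag{14}$$
The ratio $\chi''(y)/y=(2+y)e^{-y-y^2/2}$ decreases, and hence so does $\chi(y)/y^3$. For $y\le1$ this gives $\chi(y)\ge e^{-3/2}y^3\ge0.2\,y^3$. By the AM–GM inequality, the left side of (14) is then at least $3(0.2\cdot0.145^2)^{1/3}d^2y\ge0.48\,d^2y$. For $y\ge1$, (14) persists because $\chi'(y)\ge1-2e^{-3/2}>0.46$.

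Thus (13) is nonpositive, and $T_aU(g,v)\le U(g,v)$ for $a\le g$.

### B.2 Steps with $a>g$

Let $v'=v-a^2+g^2$. Since $U$ is even in its first argument, Section B.1 gives
$$T_aU(g,v)=T_gU(a,v')\le U(a,v').$$
It remains to show that $U(a,v')\le U(g,v)$. Write
$$U(g,v)=\sqrt{g^2+v}\;\nu(g/\sqrt v),\qquad\nu(x):=\frac{x/2+b(x)}{\sqrt{1+x^2}}.$$
We have $a^2+v'=g^2+v$. With $x=g/\sqrt v<1$, we also have $a/\sqrt{v'}\in[x,1/x]$. So the following two facts complete the proof.

*(i) $\nu$ is nonincreasing on $[0,1]$.* We compute $(1+x^2)^{3/2}\nu'=\frac12-p-xw$. By (12), with $x=1-d$,
$$\frac{p+xw}\beta=R+1+d\Big[1-\tfrac12d-\tfrac38d^3-\lambda(d)(1-d)d^2\Big].$$
The bracket is at least $1-\frac12-\frac38-\frac{0.46}4>0$. Hence $p+xw\ge\beta(R+1)>0.53$.

*(ii) $\nu(1/x)\le\nu(x)$ for $0<x\le1$.* This is equivalent to
$$f(x):=b(x)-\frac{1-x}2-c\,x\,\psi(1/x)\ge0.$$
Since $b$ is convex, for any $x_0$ we have
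$$f(x)\ge w(x_0)-\tfrac12+x\big(\tfrac12-p(x_0)\big)-c\,x\,\psi(1/x).$$
The right side is concave in $x$, so on an interval it suffices to check the endpoints. We use (12) together with $\psi(3)<0.0004$ and $\psi(2)<0.0085$.

| Interval | $x_0$ | $w(x_0)$ | $p(x_0)$ | Lower bounds at the endpoints |
|---|---|---|---|---|
| $[0,\frac13]$ | $\frac14$ | $>0.5026$ | $<0.5048$ | $0.0026,\ 0.0008$ |
| $[\frac13,\frac12]$ | $\frac25$ | $>0.4835$ | $<0.4465$ | $0.0011,\ 0.0045$ |

Thus $f>0$ on $(0,\frac12]$. On $[\frac12,1]$, put $y=1/x\in[1,2]$. Then
$$f''(x)=r(x)-y^3r(y)\le\beta\Big[\min\{y,\tfrac32\}-y^3e^{(1-y^2)/2}\Big]\le0.$$
The first inequality uses $r(x)\le\beta(2-x)$. For the second, $y^2e^{(1-y^2)/2}\ge1$ on $[1,\frac32]$ and $y^3e^{(1-y^2)/2}\ge\frac32$ on $[\frac32,2]$, because both functions are log-concave and satisfy these bounds at the endpoints.

So $f$ is concave on $[\frac12,1]$. Since $f(\frac12)>0$ and $f(1)=0$, it is nonnegative there too. ∎
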